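\documentclass[11pt]{article}
\usepackage[scale=.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Sparse Networks and Their Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which long-run behaviors a directed graph allows when each node carries one real variable, whose velocity is a time-invariant function of the variables of its neighbors. We prove that a strongly connected graph on $n\ge2$ nodes with one self-loop is universal. Every orientation-preserving diffeomorphism of $\R^{n-1}$ is approximated, on any ball and with any number of derivatives, by a first-return map of a system that places one univariate polynomial on each edge. Without self-loops, and for $n\geq 3$, this holds for the diffeomorphisms that also preserve volume. An extension to graphs with several components yields exact criteria for arbitrary graphs. A graph sustains a compact attractor if and only if each of its strongly connected components has a self-loop. We also characterize the graphs that sustain an attractor of positive entropy and, in terms of the linear stability of a subgraph, those that sustain a hyperbolic attracting periodic orbit.
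\end{abstract}

\begin{small}
\noindent\emph{Keywords}: Structural stability; Network dynamics; Attractors; Universality; Graph theory
\end{small}

\section{Introduction}

In a decentralized control system or a biochemical network, one often knows which variables act on which, but not the laws by which they act. It is then natural to ask what the graph of interactions alone permits. Belabbas~\cite{Bel} raised this question for stability and studied it for linear systems. He showed that a zero pattern contains a Hurwitz matrix only if every strongly connected component of its graph has a self-loop, and only if the graph has Hamiltonian subgraphs of all sizes. He also showed that a nested sequence of such subgraphs is sufficient. The gap between these conditions closes for symmetric graphs~\cite{KB}, but not in general~\cite{PRP}. The question makes sense for any dynamical property and for nonlinear systems, and it is formulated in that generality in~\cite{Bel26}.

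We answer it here for several basic properties of autonomous nonlinear systems. The answers come from a universality theorem. On a strongly connected graph with $n\geq2$ nodes and one self-loop, first-return maps approximate every orientation-preserving diffeomorphism of $\R^{n-1}$. Consider for instance the ring
\begin{equation}\label{eq:ring}
\dot x_1=g_0(x_1)+g_1(x_2),\quad \dot x_2=g_2(x_3),\quad\ldots,\quad \dot x_n=g_n(x_1).
\end{equation}
For $n\ge3$ its graph has no Hamiltonian subgraph of size two. By~\cite{Bel}, no choice of smooth $g_i$ gives it an exponentially stable equilibrium. Yet for every hyperbolic attractor of an orientation-preserving diffeomorphism of $\R^{n-1}$, some choice of $n+1$ polynomials $g_i$ gives a return map with a conjugate attractor. For arbitrary graphs, we deduce that the self-loop condition of Belabbas is necessary and sufficient for the existence of a compact attractor.

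The closest earlier result is due to Belabbas, Bivziuk, Liberzon and Zharnitsky~\cite{BBLZ}; see also~\cite{Gha}. They prove that the self-loop condition characterizes the graphs that carry an asymptotically stable \emph{time-varying linear} system, and they leave nonlinear systems aside. In their setting all nodes share an external clock. In ours the network must generate its own timing, with no extra variables. This is a real difficulty: along a closed orbit every variable retraces its values, so whatever an edge does once, it does again.

Nonlinear results are known for particular graphs and particular behaviors. Rings with monotone couplings satisfy a Poincar\'e--Bendixson theorem~\cite{MS}, while rings with non-monotone couplings can be chaotic~\cite{Ged,Tho}. When every node may depend on itself, a negative feedback cycle allows stable oscillations~\cite{Son}. Universality theorems are known for other classes of equations, such as competitive systems~\cite{Sma}, scalar parabolic equations~\cite{Pol} and steady Euler flows~\cite{BFP}. We know of none for an arbitrary prescribed graph.

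Our proof borrows several ideas. Finding arbitrary dynamics in magnified return maps follows Turaev~\cite{Tur}. Approximating an isotopy by simple complete flows is the method of Anders\'en and Lempert~\cite{AL}. Producing commutators with oscillating inputs is classical in control~\cite{SL}, and commutators along the paths of a graph are used in~\cite{BBLZ}. The link between rings and delay equations goes back to Kaplan and Yorke~\cite{KY}. The new step is to write a time-dependent program into the edge functions of an autonomous system. The program runs when all coordinates cross zero together, and it has almost no effect when they cross zero one at a time.

Section~\ref{sec:prelim} fixes the notation and states the results. Section~\ref{sec:pulses} determines which maps can be programmed. Section~\ref{sec:orbit} builds a closed orbit that runs the program. Section~\ref{sec:attr} derives the graph criteria, and Section~\ref{sec:min} describes the extremal graphs.

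\section{Preliminaries and summary of results}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph on $V=\{1,\ldots,n\}$, with self-loops allowed. We write $i\to j$ for $(i,j)\in E$. As in~\cite{Bel}, this means that $\dot x_i$ may depend on $x_j$. A \emph{$G$-field} is a $C^1$ vector field $f$ on $\R^n$ such that $f_i$ depends only on the $x_j$ with $i\to j$. It is \emph{additive} if
\begin{equation}\label{eq:additive}
f_i(x)=\sum_{j:\,i\to j} g_{ij}(x_j)
\end{equation}
with smooth functions $g_{ij}$, and \emph{additive polynomial} if the $g_{ij}$ are polynomials. We allow $g_{ij}=0$. The linear $G$-fields form the sparse matrix space of $G$. We call $G$ \emph{linearly stable} if this space contains a Hurwitz matrix. The graph with no nodes counts as linearly stable. Our necessary conditions apply to all $G$-fields, and our constructions give additive polynomial ones.

A \emph{component} is a strongly connected component, possibly a single node. We write $R(i)$ for the set consisting of $i$ and all nodes that can be reached from $i$. It depends only on the component $C$ of $i$, so we also write $R(C)$. The component is \emph{terminal} if $R(C)=C$. A set $U\subset V$ is \emph{closed} if no edge leaves it. In that case the variables $x_U=(x_i)_{i\in U}$ obey an autonomous equation of their own.

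We write $e_i$ for the standard basis vectors and $\R^U$ for the span of the $e_i$ with $i\in U$. We put $\one_U=\sum_{i\in U}e_i$ and $\one=\one_V$. Smooth means $C^\infty$, and diffeomorphisms are smooth. Maps converge \emph{smoothly} if they converge with all their derivatives, uniformly on compact sets. For time-one maps of fields that may be incomplete, convergence includes the requirement that they be eventually defined on each compact set.

\subsection{Return maps and universality}

We identify $\R^{n-1}$ with the hyperplane $H=\{x_n=0\}$.

\begin{Definition}\label{def:realize}
The graph $G$ \emph{realizes} a diffeomorphism $F$ of $H$ if the following holds. Let $B,B'\subset H$ be closed balls with $B\cup F(B)$ in the interior of $B'$, let $r\ge1$ and let $\varepsilon>0$. Then there is an additive polynomial $G$-field, transverse to $B'$, whose first-return map to $B'$ is defined on $B$ and is $\varepsilon$-close to $F$ in $C^r(B)$.
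\end{Definition}

\begin{Theorem}[Universality]\label{th:univ}
Let $G$ be strongly connected with $n\ge2$ nodes. If $G$ has a self-loop, it realizes every orientation-preserving diffeomorphism of $\R^{n-1}$. If $G$ has no self-loop and $n\ge3$, it realizes every diffeomorphism $F$ of $\R^{n-1}$ with $\det DF\equiv1$.
\end{Theorem}

The return map of any flow in $\R^n$ to a transverse ball acts in dimension $n-1$ and preserves orientation. These two restrictions therefore have nothing to do with sparsity. A locally maximal hyperbolic set persists up to topological conjugacy under $C^1$-small perturbations, and it remains an attractor if it was one~\cite[Ch.~18]{KH}. So whenever $G$ realizes $F$, every such set of $F$ occurs exactly, up to conjugacy, in a return map of a $G$-field.

Theorem~\ref{th:univ} is a special case of a result that also covers graphs with several components. Let $\cD$ be the group of diffeomorphisms $\Phi$ of $\R^n$ such that
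\[
\Phi(x+s\one)=\Phi(x)+s\one\qquad\text{for all } x\in\R^n,\ s\in\R .
\]
Let $q(x)=x-x_n\one$ be the projection onto $H$ along $\one$. Each $\Phi\in\cD$ induces a diffeomorphism $\bar\Phi=q\circ\Phi|_H$ of $H$. Every diffeomorphism $F$ of $H$ arises in this way, from its \emph{lift} $x\mapsto F(q(x))+x_n\one$. We denote by $\cD_G$ the set of $\Phi\in\cD$ with the following two properties.
\begin{enumerate}
\item[(C1)] For every node $i$, the function $\Phi_i$ depends only on $x_{R(i)}$.
\item[(C2)] For every component $C$, the determinant $\det(\partial\Phi_C/\partial x_C)$ is positive. It is identically $1$ if $C$ has no self-loop.
\end{enumerate}

We call $G$ \emph{admissible} if every node lies on a cycle (a self-loop counts), and every terminal component has either at least three nodes, or two nodes and a self-loop. This excludes three degenerate parts. A node on no cycle is a pure integrator, a terminal single node cannot oscillate, and a terminal pair without self-loop is a planar Hamiltonian system.

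\begin{Theorem}\label{th:general}
Let $G$ be admissible and let $\Phi\in\cD$. The following are equivalent:
\begin{enumerate}
\item $\Phi\in\cD_G$;
\item $\Phi$ is a smooth limit of time-one maps of additive polynomial $G$-fields;
\item $\Phi$ is a limit, in $C^1$ on compact sets, of time-one maps of $G$-fields.
\end{enumerate}
When they hold, $G$ realizes $\bar\Phi$.
\end{Theorem}

Within $\cD$, an admissible graph thus imposes only two constraints: the direction in which information flows, and Liouville's theorem.

\subsection{Necessary and sufficient conditions}

An \emph{attractor} of a flow $\varphi^t$ is a nonempty compact invariant set $A$ with a compact neighborhood $N$ such that $\operatorname{dist}(\varphi^t(x),A)\to0$ as $t\to\infty$, uniformly for $x\in N$. We do not require transitivity. We say that $G$ \emph{sustains} a behavior if some $G$-field has it. The next three theorems hold for all graphs with at least one node. In each of them, sufficiency is achieved by an additive polynomial field.

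\begin{Theorem}[Attractors]\label{th:attr}
A graph sustains an attractor if and only if each of its components has a self-loop.
\end{Theorem}

A nonconstant periodic orbit is \emph{hyperbolic attracting} if its Floquet multiplier $1$ is algebraically simple and all its other multipliers lie in the open unit disc.

\begin{Theorem}[Stable oscillations]\label{th:cycle}
A graph sustains a hyperbolic attracting periodic orbit if and only if
\begin{enumerate}
\item each component has a self-loop, and
\item for some component $C$ with at least two nodes, the nodes that have no path to $C$ induce a linearly stable subgraph.
\end{enumerate}
\end{Theorem}

The second condition is automatic if there is only one terminal component and it has at least two nodes.

\begin{Theorem}[Chaos]\label{th:chaos}
A graph sustains an attractor of positive topological entropy if and only if
\begin{enumerate}
\item each component has a self-loop, and
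\item some component has at least three nodes, or a directed path joins two distinct components with two nodes each.
\end{enumerate}
\end{Theorem}

These results do not decide which graphs are linearly stable. The proofs also give no bound on the degrees of the polynomials.

\section{Pulses and the maps they generate}\label{sec:pulses}

Throughout this section $G$ is admissible. We study small additive perturbations of the uniform motion $\dot z=\one$, in which every coordinate can serve as a clock.

\subsection{Scattering maps}

A \emph{pulse} is a family $p=(p_{ij})_{(i,j)\in E}$ of smooth, compactly supported functions on $\R$ with
\[
\int_\R p_{ij}=0,\qquad |p_{ij}|\le\frac1{2n}.
\]
We set $p_{ij}=0$ for $(i,j)\notin E$, and we let $P$ be the additive field $P_i(z)=\sum_jp_{ij}(z_j)$. The \emph{height} of $p$ is $\max_{i,j}\sup|p_{ij}|$. Its \emph{cost} is
\[
\kappa(p)=\sum_{i,j}\int_\R|p_{ij}\,p_{jj}|.
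\]
The cost will bound the side effects of the pulse in Section~\ref{sec:orbit}.

In the equation $dz/d\tau=\one+P(z)$, every coordinate increases at a rate of at least $1/2$. Put $z=\tau\one+\xi$, so that
\begin{equation}\label{eq:scatter}
\frac{d\xi}{d\tau}=P(\tau\one+\xi).
\end{equation}
Each solution equals a constant $\xi^-$ for very negative $\tau$, and a constant $\xi^+$ for large $\tau$. The \emph{scattering map} is $S_p:\xi^-\mapsto\xi^+$. On a bounded set it is the transition map of~\eqref{eq:scatter} over a fixed finite interval. It is therefore smooth, and it depends smoothly on amplitude parameters in $p$. Shifting all the $p_{ij}$ by the same amount changes neither $S_p$, nor the height, nor the cost.

Let $p$ and $\tilde p$ be pulses and let $K$ be compact. For large $L$, the family $p+\tilde p(\cdot-L)$ is a pulse. Its height is the larger of the two heights, and its cost is the sum of the two costs. Its scattering map equals $S_{\tilde p}\circ S_p$ on $K$, because all coordinates leave the supports of $p$ for good before any of them meets the shifted supports of $\tilde p$. We call this operation \emph{concatenation}.

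Let $\cS$ be the set of smooth limits of scattering maps of pulses whose heights and costs tend to zero. It contains the identity and is closed under smooth limits. By concatenation, it is closed under composition.

We will use the convergence of Euler-type schemes in the following form. Write $e^{tX}$ for the flow of a complete smooth field $X$. If $T_h$ are smooth maps and $t\geq0$, then, as $h\downarrow0$,
\begin{equation}\label{eq:euler}
\frac{T_h-\id}{h}\to X\ \text{ smoothly}\quad\Longrightarrow\quad T_h^{\lfloor t/h\rfloor}\to e^{tX}\ \text{ smoothly}.
\end{equation}
Convergence of the derivatives follows by applying the usual statement to the maps induced on jets.

Let $\cX$ be the set of smooth fields $X$ with bounded differential such that $e^{tX}\in\cS$ for all $t\in\R$. It is a vector space, by~\eqref{eq:euler} with $T_h=e^{hX}\circ e^{hY}$. A field with bounded differential that is a smooth limit of elements of $\cX$ belongs to $\cX$. Finally, let
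\[
\Gamma=\{M\in GL_n(\R): M\in\cS \text{ and } M^{-1}\in\cS\}.
\]
This is a closed subgroup of $GL_n(\R)$, and its Lie algebra $\mathfrak g$ consists of the linear fields in $\cX$.

\begin{Definition}
A pair $(w,a)\in\R^n\times\R^n$ is \emph{available} if the field $x\mapsto h(w\cdot x)\,a$ belongs to $\cX$ for every smooth $h:\R\to\R$ with bounded derivative.
\end{Definition}

The available pairs form a closed set, which is invariant under scaling of $w$. For fixed $w$, the vectors $a$ with $(w,a)$ available form a subspace. If $(w,a)$ is available, then $aw^\top\in\mathfrak g$. Conjugating flows by $M$ shows that
\begin{equation}\label{eq:conj}
(w,a)\text{ available},\ M\in\Gamma\quad\Longrightarrow\quad(M^\top w,M^{-1}a)\text{ available}.
\end{equation}

\subsection{Two consecutive edges}

\begin{Lemma}\label{lem:two}
Let $i\to j\to k$ with $j\ne k$, where $i=j$ is allowed. If $k\neq i$, the pair $(e_j-e_k,\,e_i)$ is available. If $k=i$, the pair $(e_j-e_i,\,e_i+e_j)$ is available.
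\end{Lemma}

\begin{proof}
Take smooth, compactly supported functions $\psi$ and $\chi$. For small $\alpha$ and $\beta$, consider the pulse with $p_{ij}=\alpha\psi'$, $p_{jk}=\beta\chi'$ and all other entries zero. Let $S(\alpha,\beta)$ be its scattering map. Equation~\eqref{eq:scatter} reads
\[
\frac{d\xi}{d\tau}=\alpha\,\psi'(\tau+\xi_j)\,e_i+\beta\,\chi'(\tau+\xi_k)\,e_j .
\]
If $\alpha=0$, then $\xi_k$ is constant, and so $S(0,\beta)=\id$. To first order in $(\alpha,\beta)$, the solution with $\xi^-=x$ is
\[
x+\alpha\,\psi(\tau+x_j)\,e_i+\beta\,\chi(\tau+x_k)\,e_j .
\]
Hence $\partial_\alpha S(0,0)=0$. Substituting this expression in the equation gives the mixed derivative $X=\partial_\alpha\partial_\beta S(0,0)$:
\begin{align*}
X(x)&=\int\psi''(\tau+x_j)\chi(\tau+x_k)\,d\tau\;e_i+\delta_{ik}\int\chi''(\tau+x_k)\psi(\tau+x_j)\,d\tau\;e_j\\
&=h_0(x_j-x_k)\,(e_i+\delta_{ik}e_j),\qquad\text{where } h_0(u)=\int\psi''(s+u)\chi(s)\,ds .
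\end{align*}
Here $\delta_{ik}$ is the Kronecker symbol, and we integrated by parts twice in the second integral.

Since $S(\alpha,\beta)-\id$ is divisible by $\alpha$, we have
\[
S(\alpha,\beta)=\id+\alpha\beta X+O(\alpha^2+|\alpha|\beta^2)
\]
in every $C^r$ norm on compact sets. Take $\alpha=\beta^2$ with $\beta>0$. Then $S=\id+\beta^3X+O(\beta^4)$. The cost is zero if $i\ne j$, and it is $\beta^4\int(\psi')^2$ if $i=j$. A concatenation of $\lfloor t/\beta^3\rfloor$ copies therefore has height and cost $O(\beta)$. By~\eqref{eq:euler}, $e^{tX}\in\cS$ for $t\ge0$. Replacing $\psi$ by $-\psi$ handles $t<0$, so $X\in\cX$.

Now let $h$ be smooth with bounded derivative. Choose $\psi$ with $\psi''=h$ on longer and longer intervals, and let $\chi$ run through an approximate identity. Then $h_0\to h$ smoothly.
\end{proof}

\subsection{Linear maps}

For a component $C$, put
\[
W_C=\{w\in\R^{R(C)}:w\cdot\one=0\}.
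\]
Let $\Gamma_C$ be the group of matrices $I+\sum_{i\in C}e_i(w^i)^\top$ that have determinant one, with all $w^i\in W_C$. Its Lie algebra consists of the matrices $\sum_{i\in C}e_i(w^i)^\top$ of trace zero.

If $C$ is not terminal, the $C\times C$ block of an element of $\Gamma_C$ is an arbitrary matrix of determinant one, and for each such block the other entries range over an affine space. If $C$ is terminal, the block is an arbitrary matrix of determinant one that fixes $\one_C$. In both cases $\Gamma_C$ is connected.

\begin{Lemma}\label{lem:linear}
Let $C$ be a component.
\begin{enumerate}
\item If $\ell\in C$ has a self-loop, then $e_\ell w^\top\in\mathfrak g$ for all $w\in W_C$.
\item If $|R(C)|\ge3$, then $\Gamma_C\subset\Gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For every node $i$, let $L_i$ be the subspace $\{w:e_iw^\top\in\mathfrak g\}$. From
\begin{equation}\label{eq:bracket}
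[e_iw^\top,e_ju^\top]=w_j\,e_iu^\top-u_i\,e_jw^\top
\end{equation}
we obtain the rule
\begin{equation}\label{eq:rule}
w\in L_i,\quad w_j\ne0,\quad u\in L_j,\quad u_i=0\quad\Longrightarrow\quad u\in L_i .
\end{equation}

\emph{Paths.} Let $i\to j_1\to\cdots\to j_m$ be a path with distinct nodes. We claim that $e_{j_s}-e_{j_{s+1}}\in L_i$ for $1\le s<m$. For $s=1$ this follows from Lemma~\ref{lem:two}. For $s\ge2$ the vector lies in $L_{j_1}$, by induction on the length of the path. Rule~\eqref{eq:rule} then applies with $w=e_{j_1}-e_{j_2}$.

\emph{Forks.} Let $i\to j$ and $i\to k$, with $i,j,k$ distinct. We claim that $e_j-e_k\in L_i$. If $i$ has a self-loop, Lemma~\ref{lem:two} gives $e_i-e_j\in L_i$ and $e_i-e_k\in L_i$, and we are done. Otherwise $i$ lies on a cycle of length at least two. By linearity, it suffices to treat the case where $j$ follows $i$ on this cycle. Let $m$ be the node that precedes $i$ on it.

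Suppose first that $m\ne j$. The claim on paths gives $e_j-e_m\in L_i$, which settles the case $k=m$. If $k\ne m$, the paths $m\to i\to j$ and $m\to i\to k$ give $e_j-e_k\in L_m$. Rule~\eqref{eq:rule} then applies with $w=e_j-e_m$.

Suppose now that $m=j$. By Lemma~\ref{lem:two}, the algebra $\mathfrak g$ contains
\[
Y=e_j(e_i-e_k)^\top\quad\text{and}\quad Z=(e_i+e_j)(e_i-e_j)^\top .
\]
We have $ZY=-(e_i+e_j)(e_i-e_k)^\top$ and $YZ=e_j(e_i-e_j)^\top$. Hence $Y+Z+[Z,Y]=e_i(e_k-e_j)^\top$, which proves the claim.

\emph{Conclusion.} Let $i\in C$. Every other node of $R(C)$ is the end of a path from $i$. The two claims therefore show that $L_i$ contains all $w\in W_C$ with $w_i=0$.

Suppose that $\ell\in C$ has a self-loop. By admissibility there is an edge $\ell\to j$ with $j\ne\ell$, and $e_\ell-e_j\in L_\ell$ by Lemma~\ref{lem:two}. This proves the first statement.

For the second, let $i,j\in C$ be distinct and choose a third node $k\in R(C)$. By~\eqref{eq:bracket}, $\mathfrak g$ contains
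\[
[e_i(e_j-e_k)^\top,\,e_j(e_i-e_k)^\top]=e_i(e_i-e_k)^\top-e_j(e_j-e_k)^\top .
\]
Together with the matrices of zero diagonal found above, these span the Lie algebra of the connected group $\Gamma_C$.
\end{proof}

\subsection{Nonlinear maps}

\begin{Lemma}\label{lem:ridge}
Let $C$ be a component, $w\in W_C$ and $a\in\R^C$. If $C$ has a self-loop, or if $w\cdot a=0$, then $(w,a)$ is available.
\end{Lemma}

\begin{proof}
We first show that $(w,e_\ell)$ is available for all $w\in W_C$ when $\ell\in C$ has a self-loop. Choose $\ell\to j$ with $j\ne\ell$. The pair $(e_\ell-e_j,e_\ell)$ is available by Lemma~\ref{lem:two}. Suppose that $w_\ell>0$, and put $u=w-e_\ell+e_j$. Since $1+u_\ell>0$, the matrix $M=I+e_\ell u^\top$ is the exponential of a multiple of $e_\ell u^\top$. So $M\in\Gamma$ by Lemma~\ref{lem:linear}, and~\eqref{eq:conj} shows that $(w,e_\ell/w_\ell)$ is available. Scaling and taking limits removes the assumption on $w_\ell$.

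This proves the lemma when $|C|=1$, since $C$ then has a self-loop. If $|C|=|R(C)|=2$, then $C$ again has a self-loop $\ell$, and $W_C$ is a line. The pair $(w,\one_C)$ is available by Lemma~\ref{lem:two}. The vectors $e_\ell$ and $\one_C$ span $\R^C$, so this case is also settled.

Assume now that $|C|\ge2$ and $|R(C)|\ge3$. By the description of its $C\times C$ blocks, $\Gamma_C$ acts transitively on
\[
\Omega=\R^C\setminus\R\one_{R(C)} .
\]
Its action~\eqref{eq:conj} preserves the set $W_C\times\R^C$, the product $w\cdot a$, and the condition $w_C\neq0$.

Choose $i\to j\to k$ inside $C$ with $i\neq j$ and $j\neq k$. Lemma~\ref{lem:two} gives an available pair with $a\in\Omega$, $w\cdot a=0$ and $w_C\ne0$. Acting by $\Gamma_C$, we get an available pair $(w,e_i)$ with $w_i=0$ and $w_m\ne0$ for some $m\in C$.

For $u\in W_C$ with $u_i=u_m=0$, the matrix $I+e_mu^\top\in\Gamma_C$ turns this pair into $(w+w_mu,\,e_i)$. After scaling and taking limits, we find that $(w',e_i)$ is available for every $w'\in W_C$ with $w'_i=0$. By transitivity, every pair with $a\in\Omega$ and $w\cdot a=0$ is available.

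A nonzero vector of $\R^C$ lies outside $\Omega$ only if $C$ is terminal and the vector is a multiple of $\one_C$. In that case $\{a\in\R^C:w\cdot a=0\}$ has dimension at least two, so the vector is a limit of vectors already treated. Thus all pairs with $w\cdot a=0$ are available.

Finally, suppose that $\ell\in C$ has a self-loop. If $w_\ell\ne0$, then $\R^C$ is spanned by $e_\ell$ and the vectors orthogonal to $w$. So $(w,a)$ is available for all $a\in\R^C$. The case $w_\ell=0$ follows by a limit.
\end{proof}

\begin{Proposition}\label{prop:generate}
The set $\cD_G$ is a group, and $\cD_G\subset\cS$.
\end{Proposition}

\begin{proof}
Let $\Phi\in\cD_G$ and let $U$ be closed. By (C1) and (C2), $\Phi_U$ is a local diffeomorphism of $\R^U$. The preimage of $\{x_U=c\}$ under $\Phi$ is nonempty and connected, and it equals $\Phi_U^{-1}(c)\times\R^{V\setminus U}$. The discrete set $\Phi_U^{-1}(c)$ is therefore a single point. It follows that $\Phi^{-1}$ satisfies (C1), and the chain rule shows that $\cD_G$ is a group.

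The maps $x\mapsto s^{-1}(\Phi(sx)-\Phi(0))+s\Phi(0)$, for $0<s\le1$, extend to a smooth path in $\cD_G$ from $D\Phi(0)$ to $\Phi$. The linear elements of $\cD_G$ form a connected Lie group. Indeed, their rows can be chosen independently for each component, and they are described as for $\Gamma_C$, with any positive determinant allowed when $C$ has a self-loop. So there is a smooth path $\Phi_s$ in $\cD_G$ with $\Phi_0=\id$ and $\Phi_1=\Phi$.

Let $X=X_s=(\partial_s\Phi_s)\circ\Phi_s^{-1}$ be its velocity field at time $s$. It is invariant under translation along $\one$, and its part $X_C$ in $\R^C$ depends only on $x_{R(C)}$. If $C$ has no self-loop, differentiating (C2) in $s$ gives $\sum_{i\in C}\partial_iX_i=0$. We claim that each $X_C$ is a smooth limit of elements of $\cX$.

The field $X_C$ is a smooth function on $\R^{R(C)}/\R\one_{R(C)}$, whose dual space is $W_C$. By cutting off and expanding in a Fourier series, we see that every smooth function on this quotient is a smooth limit of linear combinations of the functions $\cos(w\cdot x+\theta)$, with $w\in W_C$. If $C$ has a self-loop, the claim follows from Lemma~\ref{lem:ridge}.

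Suppose that $C$ has no self-loop. Choose $k\in R(C)$, outside $C$ if possible, and put $C'=C\setminus\{k\}$. By admissibility, $|C'|\ge2$. If $C$ is terminal, we split off the divergence-free field $X_k\one_C$. Lemma~\ref{lem:ridge} handles this field, because $w\cdot\one_C=0$ for all $w\in W_C$. In either case, what remains takes values in $\R^{C'}$. It is a function of the coordinates $x_j-x_k$, and it is divergence-free in those with $j\in C'$. By the Poincar\'e lemma with parameters, it has the form
\[
\sum_{i<j\text{ in }C'}\big(\partial_jh_{ij}\,e_i-\partial_ih_{ij}\,e_j\big),
\]
where the $h_{ij}$ are smooth functions on the quotient. Approximating the $h_{ij}$ by trigonometric sums produces terms $\sin(w\cdot x+\theta)(w_je_i-w_ie_j)$. These lie in $\cX$ by Lemma~\ref{lem:ridge}, which proves the claim.

Each $X_s$ is thus a smooth limit of elements of $\cX$. On a given compact set and in a given $C^r$ norm, we can approximate $s\mapsto X_s$ uniformly by a piecewise constant path in $\cX$. The time-one map of this path is a finite composition of elements of $\cS$. By continuous dependence of solutions on the field, $\Phi\in\cS$.
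\end{proof}

\section{Closed orbits and universality}\label{sec:orbit}

\subsection{A closed orbit with separated crossings}

\begin{Lemma}\label{lem:orbit}
Let $G$ be admissible. There is an additive $G$-field $f$ with a solution $\gamma$ of period one such that:
\begin{enumerate}
\item $\gamma(0)=0$ and $\dot\gamma(0)=\one$;
\item each $\gamma_j$ has exactly one zero $t_j$ in $(0,1)$, and $v_j:=\dot\gamma_j(t_j)\ne0$;
\item the times $t_1,\ldots,t_n$ are distinct.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a delay equation.} For each integer $m\ge2$, we construct smooth functions $u$ and $g$, with $g$ odd, such that
\begin{equation}\label{eq:delay}
u'(t)=g(u(t+1)),\qquad u(t+m)=-u(t).
\end{equation}
In addition, $u'$ will be positive on $(0,m)$, with simple zeros at $0$ and $m$. For $m=2$, take $u(t)=-\cos(\pi t/2)$ and $g(y)=\pi y/2$.

Let $m\ge3$. By the intermediate value theorem, there is $c\in(\frac14,\frac12)$ with
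\[
(c-\tfrac14)(m-c-\tfrac54)+c=\tfrac34 .
\]
Let $u_0$ be the continuous function on $[0,m]$ with $u_0(0)=-1$, with slope $c-\frac14$ on $(\frac54,m-c)$, and with slope $1$ elsewhere. Then $u_0(m)=1$, and we extend $u_0$ by $u_0(t+m)=-u_0(t)$. We have
\[
u_0(1)=0,\qquad u_0(\tfrac94)=c,\qquad u_0(m+1-c)=c,\qquad u_0(m+1)=0 .
\]
So for $t\in(0,m)$, the number $u_0(t+1)$ is positive, and it exceeds $c$ exactly when $t\in(\frac54,m-c)$. Let $g_0$ be the odd function equal to $1$ on $(0,c)$ and to $c-\frac14$ on $(c,\infty)$. Then $u_0'(t)=g_0(u_0(t+1))$ away from the corners of $u_0$.

The values of $u_0$ at its corners are $\pm\frac14$, $\pm(1-c)$ and $\pm1$. None of them is a jump point of $g_0$. Let $g$ be the convolution of $g_0$ with a narrow, even, nonnegative mollifier that is positive at $0$. Then $g$ is odd, it is positive on $(0,\infty)$, and $g'(0)>0$. It is constant near each corner value, so $g\circ u_0$ is smooth.

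The function $u_0$ crosses each jump point of $g_0$ at constant speed. Hence $g(u_0(t+1))-u_0'(t)$ is supported in short intervals around the corners, and it has integral zero on each of them. Let $u$ be the primitive of $g(u_0(t+1))$ that agrees with $u_0$ outside these intervals. Inside them, $u$ and $u_0$ are close to a corner value. Therefore $g\circ u=g\circ u_0$ everywhere, and $u$ has the required properties.

\emph{Step 2: cycles.} Call a smooth function of period one a \emph{wave} if its derivative has exactly two zeros per period, both simple and neither at $0$. A wave takes its initial value at exactly one time in $(0,1)$, and its derivative is nonzero there. We call this its \emph{crossing time}. We look for waves $\gamma_i$ with distinct crossing times.

For each node $i$, choose an edge $i\to\sigma(i)$ with $\sigma(i)\ne i$. Let $i_0\to\cdots\to i_{m-1}\to i_0$ be a cycle of the map $\sigma$. With $u$ as in Step 1 and $\theta\in(0,1)$, put
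\[
\gamma_{i_k}(t)=u(2mt+\theta+k),\qquad 0\le k<m .
\]
These are waves. By~\eqref{eq:delay}, they satisfy $\dot\gamma_i=\pm2m\,g(\gamma_{\sigma(i)})$, with the minus sign for $i=i_{m-1}$ only.

For $s\in(0,m)$, let $\lambda(s)\in(0,2m)$ be defined by $u(s+\lambda(s))=u(s)$. Since $u$ increases on $(0,m)$ and decreases on $(m,2m)$, the function $\lambda$ is strictly decreasing. The crossing times $\lambda(\theta+k)/(2m)$ are therefore distinct, and each is strictly monotone in $\theta$. We treat the cycles of $\sigma$ in turn, choosing $\theta$ so as to avoid all earlier crossing times.

\emph{Step 3: the other nodes.} We order them so that $y=\gamma_{\sigma(i)}$ is defined before $\gamma_i$. For a smooth function $h$, put
\[
\bar h=\int_0^1h(y(s))\,ds,\qquad \gamma_i(t)=\int_0^t\big(h(y(s))-\bar h\big)\,ds .
\]
This function has period one. If $h$ is $C^1$-close to the identity on the range of $y$, then $\dot\gamma_i$ has exactly two zeros per period, and both are simple.

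We also need $\dot\gamma_i(0)\neq0$, and $\gamma_i(t)\ne0$ for each earlier crossing time $t$. These quantities are linear functionals of $h$, and none of them vanishes identically. For the first, take $h\ge0$ vanishing only at $y(0)$. For the others, note that
\[
\gamma_i(t)=(1-t)\int_0^th(y(s))\,ds-t\int_t^1h(y(s))\,ds .
\]
One of the two extrema of $y$ occurs at a time other than $0$ and $t$. If $h\geq0$ is concentrated near this extreme value, exactly one of the two integrals is nonzero. So some $h_1$ lies outside the kernels of all these functionals, and $h=\id+\varepsilon h_1$ works for a suitable small $\varepsilon$.

Each $\dot\gamma_i$ is now a smooth function of $\gamma_{\sigma(i)}$, which defines $f$. The change of variables $x_i\mapsto(x_i-\gamma_i(0))/\dot\gamma_i(0)$ preserves the form~\eqref{eq:additive} and gives the first property.
\end{proof}

\subsection{Inserting a pulse}

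Fix $f$ and $\gamma$ as in Lemma~\ref{lem:orbit}. Let $M(t,s)$ be the transition matrix of $\dot\xi=Df(\gamma(t))\xi$, and put $M=M(1,0)$. Let $p$ be a pulse of height at most $\frac12\min_j|v_j|$. Define vectors $b^j$ and a map $\Psi_p$ by
\[
b^j_i=\int_\R\frac{p_{ij}(z)}{|v_j+p_{jj}(z)|}\,dz,\qquad \Psi_p=M\circ S_p+\sum_jM(1,t_j)\,b^j .
\]
They do not change when the pulse is shifted. Since $\int p_{ij}=0$,
\begin{equation}\label{eq:side}
|b^j_i|=\left|\int_\R p_{ij}\Big(\frac1{|v_j+p_{jj}|}-\frac1{|v_j|}\Big)\right|\le\frac{2\kappa(p)}{v_j^2}.
\end{equation}
For $\delta>0$, consider the additive $G$-field
\[
f^\delta(y)=\delta^{-1}\big(f(\delta y)+P(y)\big).
\]

\begin{Lemma}\label{lem:insert}
Let $K\subset\R^n$ be a closed ball. Suppose that $K\cup\Psi_p(K)\subset(-\rho,\rho)^n$ and that all $p_{ij}$ vanish on $(-\infty,\rho]$. Then, as $\delta\to0$, the time-one map of $f^\delta$ converges to $\Psi_p$ on $K$ with all derivatives. Moreover, solutions starting in $K$ satisfy $y(t)=\gamma(t)/\delta+O(1)$, uniformly for $t\in[0,1]$.
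\end{Lemma}

\begin{proof}
Put $\xi=y-\gamma(t)/\delta$, so that $\xi=y$ at times $0$ and $1$. Then
\begin{equation}\label{eq:xi}
\dot\xi=\frac{f(\gamma+\delta\xi)-f(\gamma)}{\delta}+\frac1\delta P\Big(\frac{\gamma}{\delta}+\xi\Big).
\end{equation}
The first term converges smoothly to $Df(\gamma)\xi$.

Suppose that $\xi$ stays in a fixed ball. All zeros of the $\gamma_j$ are simple. So there is a constant $\Theta$ such that, for small $\delta$, the second term vanishes unless $t$ is within $\Theta\delta$ of one of the times $0,t_1,\ldots,t_n,1$. These \emph{windows} are disjoint. In the window around a time $t_*$, we use the variable $\tau=(t-t_*)/\delta$. Equation~\eqref{eq:xi} then converges smoothly to a limit equation on each window, and on each interval between windows. For large $\Theta$, the limit equations act as follows.

\begin{itemize}
\item At $t_*=0$, the limit equation is~\eqref{eq:scatter}, for $0\leq\tau\le\Theta$. For $\xi\in K$ and $\tau\le0$ we have $P(\tau\one+\xi)=0$. So this window acts on $K$ as $S_p$.

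\item Between windows, the limit equation is $\dot\xi=Df(\gamma)\xi$.

\item At $t_*=t_j$, all coordinates of $\gamma/\delta$ other than the $j$th tend to infinity in absolute value. The limit equation is therefore $d\xi_i/d\tau=p_{ij}(z)$, where $z=v_j\tau+\xi_j$. We have $dz/d\tau=v_j+p_{jj}(z)$, so $z$ moves monotonically through the supports. This window acts as the translation by $b^j$.

\item At $t_*=1$, the limit equation is~\eqref{eq:scatter}, for $-\Theta\leq\tau\le0$. By the previous items, the incoming point lies in $\Psi_p(K)$. There $P(\tau\one+\xi)=0$ for $\tau\le0$, so the point does not move.
\end{itemize}

The limit curves issued from $K$ stay in a bounded set that does not depend on $\Theta$. We first choose the ball so that it contains the closure of this set in its interior, and then choose $\Theta$. Smooth dependence of solutions on the equation, applied to each of the finitely many intervals in turn, shows that the true solutions stay in the ball for small $\delta$. It also shows that their transition maps converge with all derivatives.
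\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
The implication $2\Rightarrow3$ is immediate.

We prove $3\Rightarrow1$, without using admissibility. The sets $R(i)$ are closed, so the time-one map $\varphi$ of a $G$-field satisfies $\partial_j\varphi_i=0$ for $j\notin R(i)$. By Liouville's formula, $\det(\partial\varphi_C/\partial x_C)$ is the exponential of the integral of $\sum_{i\in C}\partial_if_i$ along the orbit. It is positive, and it equals $1$ if $C$ has no self-loop. These properties pass to the limit. Positivity is not lost, because the product of the block determinants of $\Phi$ is $\det D\Phi\ne0$.

Now let $\Phi\in\cD_G$. Take $B,B',r,\varepsilon$ as in Definition~\ref{def:realize} for $F=\bar\Phi$, and let $K\subset\R^n$ be any closed ball containing $B'$. The matrix $M$ satisfies (C1) and (C2) by the previous paragraph, and it fixes $\dot\gamma(0)=\one$. So $M\in\cD_G$, and Proposition~\ref{prop:generate} gives $M^{-1}\circ\Phi\in\cS$.

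By~\eqref{eq:side}, we can choose a pulse $p$ such that $\Psi_p$ is as close to $\Phi$ in $C^r(K)$ as we wish. In particular, we may assume that $q(\Psi_p(B))$ lies in the interior of $B'$. Choose $\rho$ and shift $p$ so that Lemma~\ref{lem:insert} applies. For small $\delta$, the time-one map $\varphi_\delta$ of $f^\delta$ is then close to $\Phi$ in $C^r(K)$.

We turn to the return map. In the cube $(-\rho,\rho)^n$ we have $\delta f^\delta(y)=f(\delta y)$, which converges smoothly to $\one$. So $f^\delta$ is transverse to $B'$. For $y\in B$, the segment from $\Psi_p(y)$ to $q(\Psi_p(y))$ lies in the cube. Near $\Psi_p(B)$, the projection $q_\delta$ onto $H$ along the orbits of $f^\delta$ in the cube is therefore defined. It takes time $O(\delta)$, and it converges smoothly to $q$. Hence $q_\delta\circ\varphi_\delta$ maps $B$ into the interior of $B'$ and is $C^r$-close to $\bar\Phi$.

This map is the first return to $B'$. Indeed, $\gamma(t)\neq0$ for $0<t<1$, because $n\ge2$ and the $t_j$ are distinct. Since $y(t)=\gamma(t)/\delta+O(1)$, the orbit can meet $B'$ only at times within $O(\delta)$ of $0$ or $1$. On these two intervals
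\[
\delta\dot y_n=f_n(\delta y)+P_n(y)\ge\tfrac14,
\]
so $y_n$ vanishes only once on each.

Finally, fix $\delta$. Replace each edge function of $f^\delta$ by a polynomial that is close to it in $C^{r+1}$ on a sufficiently large interval. By compactness and transversality, the time-one map on $K$ and the first-return map on $B$ change arbitrarily little in $C^r$. This proves $1\Rightarrow2$, and it shows that $G$ realizes $\bar\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
In both cases $G$ is admissible, and (C1) is vacuous. The lift $\Phi$ of $F$ satisfies $\det D\Phi(x)=\det DF(q(x))$, so it belongs to $\cD_G$. Theorem~\ref{th:general} applies.
\end{proof}

\section{Graphs with and without attractors}\label{sec:attr}

The sufficiency parts of Theorems~\ref{th:attr},~\ref{th:cycle} and~\ref{th:chaos} rest on the following lemma.

\begin{Lemma}\label{lem:rooted}
Suppose that each component of $G$ has a self-loop. Let $C$ be a component with at least two nodes, and let $G_C$ be the subgraph induced by $C$ and the nodes that have a path to $C$.
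\begin{enumerate}
\item Some additive polynomial $G_C$-field has a hyperbolic attracting periodic orbit.
\item If $|C|\ge3$, or if another component of $G_C$ has at least two nodes, then some additive polynomial $G_C$-field has an attractor of positive entropy.
\end{enumerate}
\end{Lemma}

\begin{proof}
The graph $G_C$ is a union of components of $G$, and $C$ is its only terminal component. So $G_C$ is admissible. Renumber its nodes as $1,\ldots,n$ with $n\in C$. Then $n\in R(i)$ for all $i$.

The lift of $F(x)=x/2$ therefore lies in $\cD_{G_C}$. By Theorem~\ref{th:general}, some field has a first-return map that is a contraction of the unit ball into itself. Its fixed point gives the orbit in the first statement.

Under the hypothesis of the second statement, there are two nodes $i,j\ne n$ in a common component. Plykin's construction~\cite{Ply} provides an orientation-preserving diffeomorphism of $\R^2$ with a hyperbolic attractor of positive entropy. Let $F$ act by this map on $(x_i,x_j)$, and let it halve the other coordinates of $H$. Its lift again lies in $\cD_{G_C}$. The hyperbolic attractor of $F$ persists in a return map that is $C^1$-close to $F$ on a large ball. The union of the orbits through this set is an attractor of the flow. It has positive entropy because the return times are bounded.
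\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:attr}]
Suppose that each component has a self-loop. If some component $C$ has at least two nodes, equip $G_C$ with a field from Lemma~\ref{lem:rooted}. Remove the nodes of $G_C$ and repeat. What is left at the end consists of single nodes with self-loops, and on them we put $\dot x_i=-x_i$. We place the zero function on all edges between different pieces. The product of the attractors of the pieces is an attractor.

Conversely, suppose that a $G$-field has an attractor and that a component $C$ has no self-loop. There are a nonempty compact set $N$ and a time $T>0$ with $\varphi^T(N)\subset\operatorname{int}N$. The projection onto $\R^{R(C)}$ is open and commutes with the flows, so we may assume that $V=R(C)$. The set $U=V\setminus C$ is then closed.

For $u\in\R^U$, let $N_u\subset\R^C$ be the slice of $N$ over $u$. The map $\varphi^T$ sends $N_u$ injectively into a single slice $N_{u'}$. It preserves volume on slices, because $\sum_{i\in C}\partial_if_i=0$.

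Choose $\eta>0$ such that $N$ contains the $\eta$-neighborhood of $\varphi^T(N)$. If $N_u$ is nonempty, then $N_{u'}$ contains the image of $N_u$. It also contains an open half-ball of radius $\eta$ disjoint from this image, centered at a point of the image where one coordinate is largest. The volumes of successive slices thus grow by at least a fixed positive amount. This contradicts the boundedness of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
If the two conditions hold, use Lemma~\ref{lem:rooted} on $G_C$ and a Hurwitz matrix on the other nodes.

Conversely, let $\gamma$ be a hyperbolic attracting orbit of period $T$ of a $G$-field $f$. The first condition follows from Theorem~\ref{th:attr}. Among the components on which $\gamma$ is not constant, choose $C$ with $R(C)$ minimal. Then $\gamma$ is constant on $R(C)\setminus C$. So $\gamma_C$ is a nonconstant periodic solution of an autonomous equation, and hence $|C|\ge2$.

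The monodromy matrix $M$ of $\gamma$ is block triangular, with one diagonal block for each component. The block of $C$ has the eigenvalue $1$, with eigenvector $\dot\gamma_C(0)$. Let $U$ be the closed set of nodes that have no path to $C$. Since the multiplier $1$ is simple, all eigenvalues of $M_{UU}$ lie in the open unit disc. But $M_{UU}$ fixes $\dot\gamma_U(0)$. This vector is therefore zero, and $\gamma_U$ is an equilibrium of $f_U$. Then $M_{UU}=\exp(T\,Df_U(\gamma_U))$, so $Df_U(\gamma_U)$ is Hurwitz.
\end{proof}

For the last proof we recall an inequality of Bowen~\cite[Theorem~17]{Bow}. Suppose that one continuous map of a compact metric space is a factor of another. Then the entropy of the extension is at most the entropy of the factor plus the supremum of the entropies on the fibers.

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
Suppose that the two conditions hold. Start the construction in the proof of Theorem~\ref{th:attr} with a component $C$ to which the second part of Lemma~\ref{lem:rooted} applies. The resulting attractor has a factor of positive entropy.

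The first condition is necessary by Theorem~\ref{th:attr}. Suppose that the second fails. We show that every compact invariant set of a $G$-field has zero entropy. By the variational principle, it suffices to consider the support $A$ of an ergodic invariant measure. It is the closure of a recurrent orbit $x(t)$.

Let $U_0$ be the closed set of nodes $i$ such that $R(i)$ contains no two-node component. A recurrent solution of an autonomous scalar equation is constant. By induction along the graph, $x_{U_0}(t)$ is constant.

For each two-node component $C$, our assumption gives $R(C)\setminus C\subset U_0$. So $x_C(t)$ is a recurrent solution of an autonomous planar equation. By the Poincar\'e--Bendixson theory, it is constant or periodic. Let $U_1$ be the union of $U_0$ and all two-node components. The projection of $A$ to $\R^{U_1}$ lies in a product of equilibria and periodic orbits, and so it has zero entropy.

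Now add the remaining nodes to $U_1$ one at a time, keeping the set closed. At each step the fibers are subsets of an interval of some fixed length $\ell$, and the time-one map preserves their order. Consider points of one fiber that are pairwise $\varepsilon$-separated within $m$ iterations. Each gap between consecutive points exceeds $\varepsilon$ at one of these $m$ times. At any one time, at most $\ell/\varepsilon$ gaps do so. There are thus at most $1+m\ell/\varepsilon$ points, and the fibers have zero entropy. By Bowen's inequality, $A$ has zero entropy.
\end{proof}

\section{Minimal and maximal graphs}\label{sec:min}

One aim set out in~\cite{Bel} is to classify the graphs that are minimally stable, or maximally unstable, under inclusion of edges. For attractors the classification is now complete. Call a strongly connected graph \emph{minimally strong} if deleting any edge other than a self-loop destroys strong connectivity. A single node qualifies. Call a graph \emph{universal} if every orientation-preserving element of $\cD$ is a smooth limit of time-one maps of its smooth fields.

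\begin{Theorem}
\begin{enumerate}
\item The minimal graphs that sustain an attractor are the disjoint unions of minimally strong graphs with exactly one self-loop each.
\item The maximal graphs that sustain no attractor are obtained as follows. Partition $V$ into $V_1,V_2,V_3$, where only $V_2$ must be nonempty. Include every edge from $V_k$ to $V_l$ with $k\le l$, except the self-loops in $V_2$.
\item A graph on $n\ge2$ nodes is universal if and only if it is strongly connected and has a self-loop. It then has at least $n+1$ edges, with equality only for the ring~\eqref{eq:ring}, up to relabeling.
\end{enumerate}
\end{Theorem}

\begin{proof}
{\bf 1.} We use Theorem~\ref{th:attr}. Its condition survives the deletion of an edge between components, of a second self-loop in a component, or of a non-loop edge that a component does not need for strong connectivity. So a minimal graph has the stated form. Conversely, in a graph of this form, deleting a self-loop leaves a component without one. Deleting any other edge splits a component into several, and only one of these has a self-loop.

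{\bf 2.} In each listed graph, $V_2$ is a component without self-loop. Any new edge is either a self-loop in $V_2$, or it merges $V_2$ with a part that has self-loops. So the listed graphs are maximal. Conversely, a graph with a component $C$ without self-loop is contained in the listed graph with $V_2=C$ and $V_3=R(C)\setminus C$.

{\bf 3.} Sufficiency follows from Theorem~\ref{th:general}. For necessity, recall that the implication $3\Rightarrow1$ of that theorem holds for all graphs. For $i\ne j$, the map $x\mapsto x+\frac12(x_j-x_i)e_i$ lies in $\cD$ and has determinant $\frac12$. It violates (C1) if $j\notin R(i)$. It violates (C2) if $G$ is strongly connected and has no self-loop. Finally, a strongly connected graph on $n\geq2$ nodes has at least $n$ edges other than self-loops, with equality only when they form a single cycle.
\end{proof}

\end{document}
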